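# A Sharp Noise Threshold for Reconstructing Random Graphs from Their Subgraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A trace of a graph is an unlabeled induced subgraph, obtained by keeping each vertex with probability $p_v$, whose vertex pairs are seen through a noisy channel. We determine how much noise can be tolerated when reconstructing $G\sim\mathcal G(n,1/2)$ from traces. Let $I$ be the mutual information of the channel, which may vanish as $n$ grows. If $np_vI\ge(2+\varepsilon)\log n$, the number of traces that suffices with vertex labels also suffices without them, with the same leading constant and error exponent. If $np_vI\le(2-\varepsilon)\log n$ and $I\to0$, no polynomial number of traces suffices. If $I$ does not vanish, we find the exact polynomial exponent below the threshold. For edge flips with probability $f_e$, this replaces the condition $np_v^2(1/2-f_e)^8=\omega(\log^3n)$ of McGregor and Sengupta by $np_v(1/2-f_e)^2\ge(1+\varepsilon)\log n$, where the constant $1$ is optimal as $f_e\to1/2$.

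## I. Introduction

We ask how small and how noisy the unlabeled subgraphs of a random graph can be before the missing labels make reconstruction more expensive. Write $G_e=+1$ if the pair $e$ is an edge of $G$, and $G_e=-1$ otherwise.

**Definition I.1 (Traces).** A *channel* is a pair $W=(W_+,W_-)$ of distinct distributions on a finite set. To form a *trace* of $G$, keep each vertex independently with probability $p_v$ and list the kept vertices in random order, without their names. For each pair $e$ of kept vertices, report an independent sample from $W_{G_e}$. Two special cases are:

1. *Edge deletion:* $W_+=\mathrm{Ber}(p_e)$ and $W_-=\mathrm{Ber}(0)$.
2. *Edge flip:* $W_+=\mathrm{Ber}(1-f_e)$ and $W_-=\mathrm{Ber}(f_e)$.

Both $p_v$ and $W$ are known and may depend on $n$. The goal is to output a graph isomorphic to $G$. Throughout, $G\sim\mathcal G(n,1/2)$, and probabilities include the choice of $G$.

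McGregor and Sengupta introduced the noiseless problem [1] as a graph analogue of string trace reconstruction [3]. In [2], the work closest to this one, they proved that $4p_v^{-2}p_e^{-1}\log n$ deletion traces, or $12p_v^{-2}(1/2-f_e)^{-2}\log n$ flip traces, suffice with probability $1-1/n$. They assume $p_v=\omega(\log n/\sqrt n)$ and, respectively,
$$np_v^2p_e^6=\omega(\log^3n)\qquad\text{or}\qquad np_v^2(1/2-f_e)^8=\omega(\log^3 n).$$
Their algorithm matches traces two at a time, so it needs any two traces to share many vertices. They left open whether the flip bound is optimal.

Related thresholds arise in graph alignment. Wu, Xu and Yu [4] found the sharp threshold for two dense correlated graphs on one vertex set. Shiu, Cheng and Wang [6] found it for locating a noiseless subgraph in a known random graph, and Huang and Yang [7] for detecting correlation between two sampled subgraphs. Vassaux and Massoulié [8] treat a fixed number of Gaussian graphs on one vertex set, and Even and Ganassali [9] treat a growing number, up to constant factors. Motahari et al. [10] showed that moderate noise costs nothing in shotgun sequencing of strings. In our problem the graph is unknown, and two typical traces may be disjoint.

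### A. Our Results

Let $I$ be the mutual information, in nats, between a uniform input to $W$ and its output. Define
$$h=1-\inf_{0<s<1}\sum_yW_+(y)^sW_-(y)^{1-s},\qquad C=-\log(1-p_v^2h).$$
Thus $C$ is the Chernoff information that one *labeled* trace carries about one pair.

**Theorem I.1 (Upper Bound).** Fix $\varepsilon>0$ and $c>2$, and suppose that
$$np_vI\ge(2+\varepsilon)\log n.$$
If $t\ge1$ and $tC\ge c\log n$, then $G$ can be reconstructed from $t$ traces with failure probability at most $n^{2-c+o(1)}$.

For deletions, $h=p_e$ and $I\ge\frac12p_e\log2$. For flips, both $h$ and $I$ are at least $2(1/2-f_e)^2$. These inequalities are asymptotically tight as $p_e\to0$ or $f_e\to1/2$. So Theorem I.1 improves both the hypotheses and the bounds of [2]:

| Model | Sufficient condition | Traces for success probability $1-1/n$ |
|---|---|---|
| Deletion | $np_vp_e\ge(4+\varepsilon)\log_2n$ | $(3+\varepsilon)\,p_v^{-2}p_e^{-1}\log n$ |
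| Flip | $np_v(1/2-f_e)^2\ge(1+\varepsilon)\log n$ | $(3/2+\varepsilon)\,p_v^{-2}(1/2-f_e)^{-2}\log n$ |

The next two theorems show that the number of traces and the hypothesis in Theorem I.1 are both sharp. The first also answers the question of [2] about flips.

**Theorem I.2 (Matching Lower Bound).** Fix $c>0$, and suppose that $C=O(1)$ and $tC\le c\log n$. If $c<2$, every algorithm given $t$ traces succeeds with probability $o(1)$. If $c\ge2$, it fails with probability at least $n^{2-c-o(1)}$. This holds even for labeled traces.

The assumption $C=O(1)$ excludes only the corner where $p_v$ and $h$ both tend to $1$.

**Theorem I.3 (Below the Threshold).** Let $t_n$ be the least number of traces that allows success probability $1/2$. Suppose that $np_vI/(2\log n)\to x<1$ and $I\to I_0$. Then
$$\frac{\log t_n}{\log n}\to2+\frac{2}{I_0}\,(x-1-\log x),$$
where the limit is $\infty$ if $x=0$ or $I_0=0$.

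## II. Preliminaries

*1) Notation and Conventions.* Let $V=[n]$, $p=p_v$, $n_2=\binom n2$ and $(n)_k=n!/(n-k)!$. Shannon entropy is written $\mathrm{Ent}$. Implied constants may depend on fixed constants such as $\varepsilon$, but not on $n$, $p$ or $W$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $n^{-\omega(1)}$. Our claims are asymptotic statements about optimal error probabilities, so we may pass to subsequences. Several proofs are deferred to the appendices.

For an injection $\pi:[k]\to V$, let $G[\pi]=(G_{\pi(e)})_{e\in\binom{[k]}2}$. A *$k$-trace* is the array $Y$ obtained by sending $G[\pi]$ through $W$, with $\pi$ uniform. The elements of $[k]$ are its *slots*. The first $k$ vertices of any trace with at least $k$ vertices form a $k$-trace.

*2) Channel Estimates and Concentration Bounds.* Put
$$Q=\frac{W_++W_-}2,\qquad r=\frac{W_+-W_-}{W_++W_-},\qquad\rho=\mathbb E_Q\,r^2.$$
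Then $W_x=Q\cdot(1+xr)$, $\mathbb E_Qr=0$ and $\mathbb E_{W_x}r=\rho x$. Also $h=\sup_s\mathbb E_Qd_s(r)$, where
$$d_s(z)=1+(2s-1)z-(1+z)^s(1-z)^{1-s}\ge0.$$

**Lemma II.1.** We have $\rho/2\le I\le\rho\log2$ and $\rho/2\le h\le2\rho$.

Call a function $g$ *tame* if $g=\Phi(r)$, where $\Phi(0)=0$ and $\Phi',\Phi''=O(1)$ on $[-1,1]$.

**Lemma II.2.** Let a sign $x$ and a tame $g$ be fixed or jointly random, and given them let $Y\sim W_x$. Then $\mathbb Eg(Y)=O(\rho)$, and for $|\tau|\le1$,
$$\log\mathbb Ee^{\tau g(Y)}=\tau\,\mathbb Eg(Y)+O(\tau^2\rho).$$
In particular, changing $x$ or $g$ in $j$ terms of a sum of independent terms of this form changes its exponential moment by a factor $e^{O(j\rho)}$.

The next lemma is the usual cycle decomposition from graph matching [11], [4].

**Lemma II.3.** Let $H\sim\mathcal G(n,1/2)$, let $\pi,\sigma:[m]\to V$ be injections, and let $0\le z\le1$. Let $\mathcal N$ be a set of slot pairs, each containing a slot where $\pi\ne\sigma$. If $N'$ of these pairs satisfy $\sigma(e)\subseteq\pi([m])$, then
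$$\mathbb E\prod_{e\in\mathcal N}(1+zH_{\pi(e)}H_{\sigma(e)})\le(1+z)^{m/2}(1+z^2)^{N'/2}.$$

*3) Parameter Ranges.* When $p\rho=\Omega(1)$, the pairing method of [2] recovers the labels and gives Theorem I.1; see Appendix A. The main case is $p\rho=o(1)$, which we reduce to traces of a fixed size.

**Proposition II.4.** Fix $\varepsilon>0$ and $c>2$, and let $q=k/n\le1$. If $kI\ge(2+\varepsilon)\log n$ and $q\rho=o(1)$, then $\lceil c\log n/(q^2h)\rceil$ $k$-traces suffice, with failure probability at most $n^{2-c+o(1)}$.

To deduce Theorem I.1, take $k=\lfloor(1-\delta)np\rfloor$ for a small constant $\delta$. Since $np\ge2\log n$, a trace has fewer than $k$ vertices with probability at most $n^{-\delta^2}$. Since $t\to\infty$, w.o.p. at most $\delta t$ traces are this short. Apply the proposition to the others, note that $C=(1+o(1))p^2h$, and let $\delta\to0$.

Sections III and IV prove Proposition II.4 and assume its hypotheses. Fix constants $\theta,\lambda\in(0,1)$ such that
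$$(1-\theta)(2+\varepsilon)\ge2+\varepsilon/2,\qquad\lambda^3\ge0.9,\qquad\lambda^3(1+\varepsilon/5)>1.$$

## III. Reconstructing Random Graphs: A Rough Copy

If $G$ were known, each trace could be located in it almost exactly. We first prove a robust form of this fact. We then use it to show that a sample from the posterior distribution of $G$ is a rough copy of $G$.

Define the tame score $\mathrm{sc}(x,y)=\log(1+\lambda xr(y))$. For $Y\sim W_x$,
$$\mathbb Ee^{\mathrm{sc}(x',Y)}=1+\lambda\rho xx',\qquad\text{and}\qquad\mathbb E\,\mathrm{sc}(x,Y)\ge\lambda I\ \text{ if $x$ is uniform}.\tag{1}$$
The inequality follows from $\log(1+\lambda z)\ge\lambda\log(1+z)$. For a graph $H$ on $V$ and an array $Y$ on $m$ slots, let $\mathrm{al}(H,Y)$ be the first injection $\sigma:[m]\to V$ that maximizes $\sum_e\mathrm{sc}(H_{\sigma(e)},Y_e)$.

**Lemma III.1 (Robust Alignment).** For every $\beta>0$ there is $\eta>0$ such that the following holds for any channel and any $m\le n$ with $mI\ge(2+\varepsilon/2)\log n$. For a sign array $X$ that differs from $H[\pi]$ in at most $\eta m^2$ pairs, let $Y$ be the channel output on $X$. Let $\mathrm{err}(H,\pi)$ be the maximum, over such $X$, of the probability that $\mathrm{al}(H,Y)$ differs from $\pi$ in more than $\beta m$ slots. Then for $H\sim\mathcal G(n,1/2)$ and any fixed $\pi$,
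$$\mathbb E\,\mathrm{err}(H,\pi)=n^{-\omega(1)}.$$

For the rest of Sections III and IV, let $m=\lceil(1-\theta)k\rceil$, so that the lemma applies to $m$ slots.

**Theorem III.2 (Rough Copy).** Let $t\le n^2$ and $tq^2\rho\to\infty$. Draw $H$ from the posterior distribution of $G$ given $t$ $k$-traces. Then $H\sim\mathcal G(n,1/2)$, and w.o.p. $H$ differs from an isomorphic copy of $G$ in $o(n^2)$ pairs.

### A. Analysis

Let $\pi_i$ be the injection behind the trace $Y_i$. Extend $H$ to a posterior sample $(H,\sigma_1,\dots,\sigma_t)$ of $(G,\pi_1,\dots,\pi_t)$. By Bayes' rule, $(H,\sigma,Y)$ has the same law as $(G,\pi,Y)$. In particular $H$ is uniform.

There are $N=t\binom k2$ *positions* $(i,e)$, and $N\rho=\omega(n^2)$. The two explanations of the data give two noiseless arrays $X=(G[\pi_i])_i$ and $X'=(H[\sigma_i])_i$ in $\{\pm1\}^N$. We show that they nearly agree. From this we extract a map between pairs, and then a map between vertices.

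**Lemma III.3.** W.o.p., $X$ and $X'$ differ in $o(N)$ positions.

*Proof.* Put each position into a set $T$ with probability $\theta$, independently of everything else. Let $Y^-$ be $Y$ with the entries in $T$ erased. It consists of $k$-traces through a channel with mutual information $(1-\theta)I$. For every graph $F$ on $V$, let $\hat X^F=(F[\mathrm{al}(F,Y_i^-)])_i$. By Lemma III.1 for this channel and $k$ slots, w.o.p. $\hat X^G$ differs from $X$ in $o(N)$ positions.

Condition on $G,\pi,T,Y^-$. Each $\hat X^F$ is now fixed, and the variables $r(Y_j)$ for $j\in T$ are independent with means $\rho X_j$. By Lemma II.2, for fixed $\delta>0$ the inequality
$$\Big|\sum_{j\in T}\hat X^F_j\,\big(r(Y_j)-\rho X_j\big)\Big|\le\delta\rho N\tag{2}$$
fails with probability $e^{-\Omega(\rho N)}=e^{-\omega(n^2)}$. So w.o.p. it holds for all $2^{n_2}$ graphs $F$.

This event depends only on $(X,Y,T)$, which has the same law as $(X',Y,T)$. Hence w.o.p. (2) also holds for all $F$ with $X'$ in place of $X$. Take $F=G$, subtract, and let $\delta\to0$. This gives $\sum_{j\in T}X_j(X_j-X'_j)=o(N)$, so $X$ and $X'$ differ in $o(N)$ positions of $T$. Since $T$ is independent of $(X,X')$, the Chernoff bound finishes the proof. ∎

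**Lemma III.4.** W.o.p., the empirical distribution of $\pi_i(e)$ over all positions is within $o(1)$ of uniform on $\binom V2$ in total variation. The same holds for $\sigma_i(e)$.

Suppose that Theorem III.2 is false. Let $\mathcal F$ be the event that $H$ differs from every copy of $G$ in at least $\eta_0n^2$ pairs. For some constant $\eta_0>0$, we then have $\Pr[\mathcal F]\ge n^{-O(1)}$ along a subsequence. *For the rest of this section we condition on $\mathcal F$.* Events that held w.o.p. still do.

Let $\Gamma=(G,H)$, which determines $\mathcal F$. Given $\Gamma$, the traces are exchangeable, and so are the slots of each trace. Write $Z_a=(u_a,v_a)=(\pi_1(a),\sigma_1(a))$. Let $\Lambda$ be the conditional law of $(\{u_1,u_2\},\{v_1,v_2\})$ given $\Gamma$, viewed as an $n_2\times n_2$ matrix. Matrix norms below are entrywise.

By exchangeability, $\Lambda$ is the conditional expectation of the empirical law of $(\pi_i(e),\sigma_i(e))$. The last two lemmas therefore give
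$$\mathbb E\sum_{e,f}\Lambda(e,f)G_eH_f=1-o(1),\qquad\mathbb E\sum_e\Big|\sum_f\Lambda(e,f)-\frac1{n_2}\Big|=o(1).\tag{3}$$

An *$\ell$-block* $B$ is a set of at most $\ell$ elements of $V\times V$ with distinct first coordinates. Its matrix $M_B$ puts mass $1/\binom\ell2$ on $(\{u,u'\},\{v,v'\})$ for every two elements $(u,v),(u',v')$ of $B$ with $v\ne v'$.

**Lemma III.5.** Along a further subsequence, there are $\ell\le n$ with $\ell=\omega(\log n)$ and a random $\ell$-block $B$ such that $\bar M=\mathbb E[M_B\mid\Gamma]$ satisfies $\mathbb E\|\bar M-\Lambda\|_1=o(1)$.

For $k=\omega(\log n)$, take $\ell=k$ and $B=\{Z_1,\dots,Z_k\}$, which gives $\bar M=\Lambda$. The case $k=O(\log n)$ is in Appendix B. Large blocks are useful because they cover $\binom\ell2$ pairs but take only $O(\ell\log n)$ bits to describe.

**Lemma III.6.** There is a map $\Psi:\binom V2\to\binom V2$, determined by $\Gamma$, such that $\{v_1,v_2\}=\Psi(\{u_1,u_2\})$ with probability $1-o(1)$.

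*Proof.* We sparsify $\bar M$ by sampling, as in Maurey's empirical method. Let $j=\lceil\sqrt{\ell/\log n}\cdot n_2/\binom\ell2\rceil$. There are at most $(n^2+1)^{j\ell}=e^{o(n^2)}$ sequences of $j$ blocks. For such a sequence, let $M$ be the average of its matrices, with row sums $x_e$. Obtain $M^\circ$ by zeroing the rows with $x_e>2/n_2$, and set
$$\Phi_M(G)=\sum_f\Big|\sum_eM^\circ(e,f)G_e\Big|\le1.$$
For a uniform graph $G$, Cauchy–Schwarz bounds the mean of $\Phi_M$ by $\sqrt{n_2}\,\|M^\circ\|_2$. Changing one $G_e$ changes $\Phi_M$ by at most $4/n_2$. By McDiarmid's inequality and a union bound, w.o.p.
$$\Phi_M(G)\le\sqrt{n_2}\,\|M^\circ\|_2+o(1)\quad\text{for all sequences.}\tag{4}$$

Now let the blocks be independent copies of $B$ given $\Gamma$. Both $M_B$ and its vector of row sums have squared $2$-norm at most $1/\binom\ell2$. Hence $\mathbb E\|M-\bar M\|_2^2=o(1/n_2)$, and likewise for the row sums. Together with (3) and Lemma III.5, this gives $\mathbb E\sum_e|x_e-1/n_2|=o(1)$, and so $\mathbb E\|M-M^\circ\|_1=o(1)$. Therefore
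$$\mathbb E\,\Phi_M(G)\ge\mathbb E\sum_{e,f}M^\circ(e,f)G_eH_f=1-o(1).$$
By (4), with probability $1-o(1)$,
$$1-o(1)\le n_2\|M^\circ\|_2^2\le\sum_en_2x_e\max_fM^\circ(e,f)\le\sum_e\max_fM(e,f)+2\sum_e\Big|x_e-\frac1{n_2}\Big|.$$
Replacing $M$ by $\Lambda$ changes $\sum_e\max_fM(e,f)$ by at most $\sqrt{n_2}\|M-\bar M\|_2+\|\bar M-\Lambda\|_1$, which has mean $o(1)$. So we may take $\Psi(e)=\arg\max_f\Lambda(e,f)$. ∎

*Proof of Theorem III.2.* By exchangeability and Markov's inequality, with probability $1-o(1)$ all but $o(N)$ positions satisfy
$$\sigma_i(e)=\Psi(\pi_i(e))\qquad\text{and}\qquad G_{\pi_i(e)}=H_{\sigma_i(e)}.\tag{5}$$
Assume this, and the conclusion of Lemma III.4.

Fix $\delta\in(0,1/2)$. Call $R\subseteq V\setminus\{u\}$ *small* if $|R|\le(1-\delta)(n-1)$. Say that $R$ *traps* a trace containing $u$ if it contains at least a $1-\delta/2$ fraction of that trace's other vertices. Condition on which traces contain $u$, and let there be $t_u$ of them. In the original probability space, a fixed small $R$ traps each independently with probability $e^{-\Omega(k)}$, by Hoeffding's inequality. Take a union bound over the at most $2^{n+t_u}$ choices of $R$ and of the trapped traces. It follows that w.o.p., for every $u$, every small set traps $O((n+t_u)/k)$ traces.

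Let $R_{u,v}=\{w\ne u:v\in\Psi(\{u,w\})\}$, so that $\sum_v|R_{u,v}|=2(n-1)$. Call $u$ *scattered* if all the sets $R_{u,v}$ are small. For such a $u$, repeatedly merge two sets of size at most $(n-1)/4$. This leaves at most nine small sets, and each $R_{u,v}$ lies in one of them.

By (5), for all but $o(tk)$ slots $(i,a)$, the set $R_{\pi_i(a),\sigma_i(a)}$ traps trace $i$. So the number of slots occupied by scattered vertices is at most
$$o(tk)+\sum_uO\Big(\frac{n+t_u}k\Big)=o(tk)+O\Big(\frac{n^2}k+t\Big)=o(tk).$$
By Lemma III.4, only $o(n)$ vertices are scattered. Let $\phi(u)=\arg\max_v|R_{u,v}|$. Since $\delta$ was arbitrary, with probability $1-o(1)$ we have $\phi(u),\phi(w)\in\Psi(\{u,w\})$ for all but $o(n^2)$ pairs.

By (5) and Lemma III.4, $G_e=H_{\Psi(e)}$ for all but $o(n^2)$ pairs. For the same reason the image of $\Psi$ has size $n_2-o(n^2)$, so $\Psi$ is injective outside $o(n^2)$ pairs. Discard all three kinds of exceptional pairs.

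Let $n_v=|\phi^{-1}(v)|$. By injectivity, at most $\min(n_v^2,n)\le n_v\sqrt n$ remaining pairs have $\phi(u)=\phi(w)=v$. Summed over $v$, this is at most $n^{3/2}$. All other remaining pairs satisfy $\Psi(\{u,w\})=\{\phi(u),\phi(w)\}$. Thus $|\phi(V)|=n-o(n)$, and changing $o(n)$ values makes $\phi$ a permutation that carries $G$ to $H$ up to $o(n^2)$ pairs. This contradicts $\mathcal F$. ∎

## IV. Reconstructing Random Graphs: Exact Recovery

We now use $H$ as a template for fresh traces. A template built from a first batch is also used in [9]. The graph $H$ may describe some vertices entirely wrongly, so we learn a *signature* for every vertex, meaning an approximation of its adjacency row. Signatures relative to an aligned vertex set come from [2]. Here they must be learned from many partial views.

Split $[k]$ into $O(1)$ intervals of length at most $\theta k/3$, and for every two intervals choose an $m$-set avoiding both. This gives $O(1)$ *anchor sets*, and every slot pair $\{a,b\}$ is disjoint from one of them, say $A(a,b)$.

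For a $k$-trace $Y$ and an anchor set $A$, put $\hat\pi=\mathrm{al}(H,Y|_A)$. A slot $b\notin A$ *matches* $x\in\{\pm1\}^V$ over $A$ if the first inequality below holds. It *closely matches* $x$ if both hold:
$$\sum_{a\in A}\mathrm{sc}(x_{\hat\pi(a)},Y_{ab})\ge\lambda^2Im,\qquad\sum_{a\in A}x_{\hat\pi(a)}\,r(Y_{ab})\ge(1-\zeta)\rho m.$$
The constants $\zeta<1/20$ and $\lambda'<1$ are chosen in the analysis, and $\delta>0$ is an arbitrarily small constant.

> **Algorithm 1: Reconstruction from $t=\lceil c\log n/(q^2h)\rceil$ $k$-traces**
>
> 1. Draw $H$ from the posterior given the first $t'=\lceil\delta t\rceil$ traces.
> 2. Fix an anchor set $A_0$ and let $q'=(k-m)/n$. Call $x\in\{\pm1\}^V$ *popular* if at least $t'q'/2$ of the next $t'$ traces have a slot that closely matches $x$ over $A_0$. Choose a maximal set of popular vectors at pairwise Hamming distance at least $n/4$. These signatures are the vertices of the output.
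> 3. For every two signatures $x,x'$ and each remaining trace, look for distinct slots $a,b$ that match $x,x'$ respectively over $A(a,b)$. If there are any, the trace *reports* $Y_{ab}$ for the first such pair.
> 4. Join $x$ and $x'$ if the sum of $g=\log\frac{1+\lambda'r}{1-\lambda'r}$ over their reports is positive.

### A. Analysis

We have $t=O(n^2/k)$ and $t'q^2\rho=\Omega(\log n)$, so Theorem III.2 applies to Step 1. Rename the vertices of $G$ so that it differs from $H$ in $o(n^2)$ pairs. This does not change the law of fresh traces.

Let $G_w$ be the row of $w$, with $G_{ww}=1$, and put $\mathrm{cor}_w(x)=\langle x,G_w\rangle/n$. By Hoeffding's inequality, w.o.p.
$$|\langle G_w,\mathbf 1\rangle|\le n^{2/3}\quad\text{and}\quad|\langle G_u,G_w\rangle|\le n^{2/3}\quad\text{for all }u\ne w.\tag{6}$$
Let $\beta$ be a small constant, and take $\eta$ from Lemma III.1. Since $H$ is uniform, w.o.p. the average of $\mathrm{err}(H,\pi)$ over $\pi$ is $n^{-\omega(1)}$. Fix $G$ and $H$ with all these properties. In a fresh trace with injection $\pi$, call $A$ *accurate* if $\hat\pi$ differs from $\pi$ in at most $\beta m$ slots of $A$.

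**Lemma IV.1.** W.o.p. every anchor set is accurate.

*Proof.* In the graph of pairs on which $G$ and $H$ differ, all vertices outside a set $U$ of size $o(n)$ have degree $o(n)$. The random set $\pi(A)$ meets a fixed set of size $o(n)$ in more than $\eta m/2$ vertices with probability at most $2^m\,o(1)^{\eta m/2}=n^{-\omega(1)}$. Apply this to $U$ and to the neighborhoods of the vertices outside $U$. So w.o.p. $G[\pi|_A]$ and $H[\pi|_A]$ differ in at most $\eta m^2$ pairs. In that case $A$ is inaccurate with probability at most $\mathrm{err}(H,\pi|_A)$. ∎

**Lemma IV.2.** For suitable $\zeta$ and $\beta$, the following hold for every $x$ and every $b\notin A$, conditionally on $\pi(b)=w$.

1. If $\mathrm{cor}_w(x)\ge1-2\zeta$, then $b$ matches $x$ with probability $1-o(1)$. If $x=G_w$, it closely matches $x$ with probability $1-o(1)$.
2. If $\mathrm{cor}_w(x)\le3\zeta$, then $\Pr[A\text{ is accurate and }b\text{ matches }x]\le e^{-\lambda^3Im}=o(n^{-2})$.
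3. If $\mathrm{cor}_w(x)<1-2\zeta$, then $\Pr[A\text{ is accurate and }b\text{ closely matches }x]\le e^{-\Omega(\rho k)}$.

*Proof.* Let $f(\pm1,\cdot)$ be tame. Given $\pi$ and $Y|_A$, the entries $Y_{ab}$ are independent. If $A$ is accurate, Lemma II.2 lets us replace $\hat\pi$ by $\pi$ in an exponential moment at the cost of a factor $e^{O(\beta\rho m)}$. Then average over $\pi(A)$, which is a uniform $m$-subset of $V\setminus\{w\}$. By Maclaurin's inequality, the average product of $m$ nonnegative numbers drawn without replacement is at most the $m$th power of their mean. Hence
$$\mathbb E\Big[\mathbf 1_{\text{accurate}}\,e^{\sum_af(x_{\hat\pi(a)},Y_{ab})}\Big]\le e^{O(\beta\rho m)}\Big(\mathbb Ee^{f(x_u,Y)}\Big)^m,\tag{7}$$
where $u$ is uniform in $V\setminus\{w\}$ and $Y\sim W_{G_{wu}}$.

For part 2, take $f=\mathrm{sc}$. By (1), the last expectation is at most $e^{4\zeta\rho}$. Markov's inequality gives the bound $\exp(-\lambda^2Im+O(\zeta+\beta)\rho m)$, which suffices for small $\zeta$ and $\beta$.

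In part 1, (1), (6) and Lemma II.2 give $\mathbb E\,\mathrm{sc}(x_u,Y)\ge\lambda I-O(\zeta\rho)$. In parts 1 and 3, $\mathbb E[x_ur(Y)]=\rho(\mathrm{cor}_w(x)+o(1))$. So once $\zeta$ is small, each relevant mean is at least $\zeta\rho/2$ from its threshold, on the required side. Apply (7) with $f=-\tau\,\mathrm{sc}$ or $f(x,y)=\pm\tau xr(y)$. By Lemma II.2, the probability that $A$ is accurate and the threshold is crossed is at most
$$\exp\big(\rho m\,(-\tau\zeta/2+O(\tau^2)+O(\beta))\big).$$
Choosing $\tau$ and then $\beta$ small makes this $e^{-\Omega(\rho k)}=o(1)$. Finally, Lemma IV.1 survives conditioning on $\pi(b)=w$, an event of probability $1/n$. ∎

**Lemma IV.3.** W.o.p., Step 2 returns exactly $n$ signatures $(x^u)_{u\in V}$, with $\mathrm{cor}_u(x^u)\ge1-2\zeta$ and $\mathrm{cor}_w(x^u)\le3\zeta$ for $w\ne u$.

*Proof.* A trace contains a close match to the row $G_w$ with probability at least $(1-o(1))q'$. Since $t'q'=\Omega(\log n/(q\rho))=\omega(\log n)$, w.o.p. all rows are popular.

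Now suppose $\mathrm{cor}_w(x)<1-2\zeta$ for all $w$. If $j$ rows have $\mathrm{cor}_w(x)>3\zeta$, then Cauchy–Schwarz and (6) give $(3\zeta jn)^2\le n(jn+j^2n^{2/3})$, so $j=O(1)$. By Lemma IV.2, the probability that $A_0$ is accurate and some slot closely matches $x$ is at most
$$q'\big(ne^{-\lambda^3Im}+O(1)\,e^{-\Omega(\rho k)}\big)=q'e^{-\Omega(\rho k)}.$$
This happens in at least $t'q'/2$ traces with probability $e^{-\Omega(\rho kt'q')}=e^{-\Omega(n\log n)}$. By Lemma IV.1 and a union bound over the $2^n$ vectors $x$, w.o.p. every popular vector is within distance $\zeta n$ of a row. By (6), distinct rows are at distance $(1/2+o(1))n$, and the lemma follows. ∎

*Proof of Proposition II.4.* Fix such signatures and two vertices $u\ne v$. Define the *ideal report* of a trace as in Step 3 for $x^u,x^v$, but allowing only the slots that really contain $u,v$. By Lemma IV.2, it exists with probability $(1-o(1))q^2$. The matching tests over $A(a,b)$ do not read $Y_{ab}$. So, given that it exists, the ideal report has law exactly $W_{G_{uv}}$.

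The actual report differs from the ideal one only if an anchor set is inaccurate or a wrong slot matches $x^u$ or $x^v$. This has probability $o(k/n^2)$, which is $o(q^2\rho)$ because $k\rho\ge1$.

The function $s\mapsto\mathbb E_Qd_s(r)$ is concave and nonnegative. Hence it is at least $(1-2\delta)h$ for some $s\in[\delta,1-\delta]$. The ratio $d_s(z)/z^2$ extends continuously to $[\delta,1-\delta]\times[-1,1]$. So for some $\lambda'<1$ depending only on $\delta$,
$$h':=\mathbb E_Qd_s(\lambda'r)\ge(1-2\delta)h-\delta\rho/2\ge(1-3\delta)h.$$
Since $g$ increases with $r$ and $\mathbb E_Qr=0$, we have $\mathbb E_Q[re^{sg}]\ge0$. Therefore
$$\mathbb E_{W_-}e^{sg}\le\mathbb E_Q[(1-\lambda'r)e^{sg}]=1-h'.$$
In the same way, $\mathbb E_{W_+}e^{-(1-s)g}\le1-h'$.

Let a trace with no report contribute $0$ to the sum in Step 4. As $g$ is bounded, the relevant exponential moment for one trace is at most
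$$1-(1-o(1))q^2h'+o(q^2\rho)\le e^{-(1-4\delta)q^2h}.$$
At least $(1-3\delta)t$ independent traces are used. So $\{u,v\}$ is decided wrongly with probability at most $n^{-(1-7\delta)c}$. Take a union bound over pairs and let $\delta\to0$. ∎

## V. Lower Bounds

Theorem I.2 is proved in Appendix C. Theorem I.3 rests on the following lemma, also proved there. It says that traces below the threshold reveal little beyond the counts of subgraphs of bounded size.

**Lemma V.1 (Simulating Short Traces).** For all fixed $\varepsilon\in(0,1)$ and $a>0$ there is a constant $D$ with the following property. Let $T_D(G)$ list the numbers of induced copies in $G$ of all graphs with at most $D$ vertices. If $n$ is large, $k\le n$ and $kI\le(2-\varepsilon)\log n$, then there is a distribution depending only on $T_D(G)$ whose total variation distance from the law of a $k$-trace of $G$ has expectation at most $n^{-a}$.

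*Proof of Theorem I.3.* Take $\varepsilon$ small, and call a trace *long* if it has more than $(2-\varepsilon)\log n/I$ vertices. For $z=np/k<1$, the Chernoff bound gives
$$\Pr[\mathrm{Bin}(n,p)\ge k]\le e^{-k(z-1-\log z)}.$$
If $xI_0=0$, a trace is therefore long with probability $n^{-\omega(1)}$. Otherwise $np=\Theta(\log n)$, and for $k=\Theta(\log n)$ the bound is tight up to a factor $n^{o(1)}$, by Stirling's formula. At $k=(2\pm\varepsilon)\log n/I$ it equals $n^{-J+O(\varepsilon)+o(1)}$, where $J=\frac2{I_0}(x-1-\log x)$.

For the upper bound, let $xI_0>0$, fix $\delta>0$ and take $\varepsilon$ small enough. With probability $1-o(1)$, at least $n^2$ out of $n^{2+J+\delta}$ traces have $k=\lceil(2+\varepsilon)\log n/I\rceil$ or more vertices. Proposition II.4 needs only $O(n^2/\log n)$ of them.

For the lower bound, fix $\delta\in(0,1)$ and take $\varepsilon$ small enough. Let $t\le n^{2+J-\delta}$, or let $t$ be any polynomial in $n$ if $xI_0=0$. With probability $1-o(1)$, at most $n^{2-\delta/2}$ traces are long, and each long trace has at most $\log^2n$ vertices. Condition on such sizes and on the injections of the long traces, all of which are independent of $G$.

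Replace each other trace by its simulation from Lemma V.1, with $a$ so large that $tn^{-a}=o(1)$. This changes the success probability by $o(1)$. The data now depend on $G$ only through $T_D(G)$ and $o(n^2)$ of its entries, which together take $2^{o(n^2)}$ values. So the success probability is at most $2^{o(n^2)}\,n!\,2^{-n_2}+o(1)=o(1)$. ∎

## VI. Conclusion

The cost of the missing labels is governed by $np_vI$. Above $2\log n$, they cost nothing to first order. Below it, the sample complexity is superpolynomial unless the channel is informative enough for rare long traces to cross the threshold. The window $np_vI=(2+o(1))\log n$ is not covered by our results. Algorithm 1 uses exhaustive search, and we do not address the question of running time raised in [2].

## Appendix A: Omitted Proofs from Section II

*Proof of Lemma II.1.* Expanding the logarithms gives $I=\sum_{j\ge1}\mathbb E_Qr^{2j}/(2j(2j-1))$, and the coefficients sum to $\log2$. Next, $d_{1/2}(z)=1-\sqrt{1-z^2}\ge z^2/2$. With $b=2s-1$, the weighted geometric–harmonic mean inequality gives $d_s(z)\le(1-b^2)z^2/(1-bz)\le2z^2$. ∎

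*Proof of Lemma II.2.* Write $g=\Phi'(0)r+O(r^2)$ and use $W_x=Q\cdot(1+xr)$. This gives $\mathbb Eg=O(\rho)$ and $\mathbb Eg^2=O(\rho)$. Since $g$ is bounded, $e^{\tau\mathbb Eg}\le\mathbb Ee^{\tau g}\le1+\tau\mathbb Eg+O(\tau^2\rho)$. ∎

*Proof of Lemma II.3.* The arcs $\pi(e)\to\sigma(e)$ form disjoint paths and cycles on $\binom V2$. When the product is expanded, only unions of cycles have nonzero mean. So the expectation is the product of $1+z^{|O|}$ over the cycles $O$. A cycle of length one comes from two swapped slots, so there are at most $m/2$ of these. There are at most $N'/2$ longer cycles. ∎

*Proof of Theorem I.1 when $p\rho=\Omega(1)$.* We follow the pairing method of [2], using only $\max(1,\lceil c\log n/C\rceil)=O(\log n)$ traces. Take two traces, with vertex sets $S_1,S_2$. For the analysis, generate their channel outputs on all of $\binom V2$, and let $R^i_e$ be $r$ applied to the output for $e$ in trace $i$. The vectors $(R^1_e,R^2_e)$ are independent and centered, with $\mathbb ER^1_eR^2_e=\rho^2$.

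Let $m=\lfloor p^2n-n^{2/3}\rfloor$. W.o.p., $m\le|S_1\cap S_2|\le m+o(n)$. For an injection $\phi$ from an $m$-subset of $V$ into $V$ with $f$ fixed points, the sum $\sum_eR^1_eR^2_{\phi(e)}$ has mean $\rho^2\binom f2+O(n)$. Each vector affects at most two terms. By McDiarmid's inequality, w.o.p. all $e^{O(n\log n)}$ such sums are within $n^{7/4}$ of their means. So the maximizer $\phi$ among injections from $m$-subsets of $S_1$ into $S_2$ has $m-o(n)$ fixed points.

For $u\in S_1$ and $v\in S_2$, the observable sum $\sum_wR^1_{uw}R^2_{v\phi(w)}$, with undefined terms omitted, is then within $o(n)$ of
$$\sum_{w\in(S_1\cap S_2)\setminus\{u,v\}}R^1_{uw}R^2_{vw}.$$
By Hoeffding's inequality, w.o.p. this equals $\rho^2p^2n\cdot\mathbf 1[u=v]+o(n)$. Thus w.o.p. we can label all traces consistently, giving unused labels to unseen vertices. With labels, the likelihood ratio test for a pair errs with probability at most $(1-p^2h)^t\le n^{-c}$, by the Chernoff bound. A union bound over pairs finishes the proof. ∎

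## Appendix B: Omitted Proofs from Section III

*Proof of Lemma III.1.* For $J\subseteq[m]$, let $\mathcal N_J$ be the set of slot pairs meeting $J$, and let $S_J(\sigma)$ be the score of $\sigma$ on these pairs. Put $\mu=(m-1)I/2\ge(1+\varepsilon/5)\log n$, so that $I|\mathcal N_J|\ge\mu|J|$.

If the maximizer $\sigma$ differs from $\pi$ exactly on $J$, then $S_J(\sigma)\ge S_J(\pi)$. So either $S_J(\pi)\le\lambda^2I|\mathcal N_J|$ or $S_J(\sigma)\ge\lambda^2I|\mathcal N_J|$. Apply Markov's inequality, and use Lemma II.2 to replace $X$ by $H[\pi]$. For $0<\tau\le1$ this gives
$$\mathbb E\,\mathrm{err}\le e^{O(\eta\rho m^2)}\sum_{|J|>\beta m}\Big(\mathbb Ee^{\tau(\lambda^2I|\mathcal N_J|-S_J(\pi))}+\sum_\sigma\mathbb Ee^{S_J(\sigma)-\lambda^2I|\mathcal N_J|}\Big).$$
Here $\sigma$ differs from $\pi$ exactly on $J$, and the expectations are over $H$ and the output $Y$ on $H[\pi]$. Since $\rho m^2=\Omega(m\log n)=\Omega(\log^2n)$, it suffices to bound the sum by $e^{-\Omega(\rho m^2)}$ and then choose $\eta$ small.

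For a small constant $\tau$, (1) and Lemma II.2 bound the first expectation by $e^{-\Omega(\rho m^2)}$.

For the second, let $J_0\subseteq J$ consist of the $j_0$ slots that $\sigma$ sends outside $\pi([m])$, and let $j_1=|J|-j_0$. With $\kappa=\min(\rho,\log2)$, we have $\frac12\log(1+\rho^2)\le\kappa\rho/2\le\kappa I$. By (1) and Lemma II.3, the expectation is at most
$$2^m\exp\big(\kappa I(|\mathcal N_J|-|\mathcal N_{J_0}|)-\lambda^2I|\mathcal N_J|\big)\le2^m\exp\big(-\lambda^2\mu j_0-(\lambda^2-\kappa)\mu j_1\big).$$
Given $J$ and $J_0$, there are at most $n^{j_0}m^{j_1}$ choices of $\sigma$.

By the choice of $\lambda$, we have $\lambda^2\mu-\log n\ge2c_0\mu$ for a constant $c_0\in(0,0.1)$. We also have $(\lambda^2-\kappa)\mu-\log m\ge c_0\mu$. If $\rho\le c_0$, this follows from the previous inequality. If $\rho>c_0$, it holds because $\log m=o(\mu)$ and $\lambda^2-\kappa\ge0.2$. So the second terms sum to at most $6^me^{-c_0\mu\beta m}=e^{-\Omega(\rho m^2)}$. ∎

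*Proof of Lemma III.4.* Each pair is covered a binomial number of times, with mean $N/n_2\to\infty$. So the expected distance is $o(1)$. Reveal the $tk\ge n$ values $\pi_i(a)$ one at a time. Two choices of the next value can be coupled by swapping two vertex names in that trace, which changes the distance by $O(1/(tk))$. Azuma's inequality gives the claim for $\pi$, and $\sigma$ has the same law. ∎

*Proof of Lemma III.5 when $k=O(\log n)$.* Here $k=\Theta(\log n)$. We use the pinning argument of [12], [13], which needs two entropy estimates.

After conditioning on $\mathcal F$, each value of $(\pi_1,\dots,\pi_t)$ has probability at most $n^{O(1)}(n)_k^{-t}$. Also $\mathrm{Ent}(\Gamma)\le n^2$. Subadditivity and exchangeability give
$$\mathrm{Ent}(u_{\le k}\mid\Gamma)\ge\log(n)_k-O(n^2/t)=(k-o(k))\log n.\tag{8}$$

Next, from $\Gamma$ and $u_{\le m}$ we can compute $G[\pi_1|_{[m]}]$, send it through the channel with fresh noise, and align the result to $H$. By (3), with probability $1-o(1)$ the input differs from $H[\sigma_1|_{[m]}]$ in $o(m^2)$ pairs. Conditioning on $\mathcal F$ increases $\mathbb E\,\mathrm{err}(H,\sigma_1|_{[m]})$ by only a polynomial factor. So by Lemma III.1, this procedure guesses $v_{\le m}$ with $o(k)$ errors in expectation. Fano's inequality, applied to each coordinate, gives
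$$\mathrm{Ent}(Z_{\le m}\mid\Gamma)\le(m+o(k))\log n.\tag{9}$$

Let $\alpha_a=\mathrm{Ent}(Z_{a+1}\mid Z_{\le a},\Gamma)$, which is nonincreasing by exchangeability. By (9), for $a\ge m$ we have $\alpha_a\le(1+o(1))\log n$, and hence $\mathrm{Ent}(Z_{\le a}\mid\Gamma)\le(a+o(k))\log n$. Let $m'=\lfloor(m+k)/2\rfloor$. For $m\le a\le m'$, subtracting from (8) gives
$$(k-a)\,\mathrm{Ent}(u_{a+1}\mid Z_{\le a},\Gamma)\ge\mathrm{Ent}(u_{>a}\mid Z_{\le a},\Gamma)\ge(k-a-o(k))\log n.$$
Therefore
$$\alpha_a\ge\mathrm{Ent}(u_{a+1}\mid Z_{\le a},\Gamma)\ge(1-o(1))\log n.\tag{10}$$

So $\alpha_m-\alpha_{m'}=o(\log n)$, while $m'-m=\Omega(\log n)$. Hence some $a\in[m,m')$ has $\alpha_a-\alpha_{a+1}=o(1)$. This difference is the mutual information of $Z_{a+1}$ and $Z_{a+2}$ given $(Z_{\le a},\Gamma)$. Let $\nu$ be the conditional law of $Z_{a+1}$. By Pinsker's inequality, the conditional law of $(Z_{a+1},Z_{a+2})$ is within expected distance $o(1)$ of $\nu\otimes\nu$.

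Draw $\ell=\lceil\log^2n\rceil$ independent samples from $\nu$, and let $B$ consist of those whose first coordinate is not repeated. The first marginal of $\nu$ has at most $\sqrt n$ atoms heavier than $n^{-1/2}$. By (10), their expected total mass is $o(1)$. So a given sample is discarded with probability at most $o(1)+\ell/\sqrt n=o(1)$.

Given $\Gamma$, the matrix $\bar M$ is the law of $(\{u,u'\},\{v,v'\})$ for the first two samples, restricted to the event that both survive and $v\ne v'$. The same function of $(Z_{a+1},Z_{a+2})$ has law $\Lambda$. The two preceding paragraphs now give $\mathbb E\|\bar M-\Lambda\|_1=o(1)$. ∎

## Appendix C: Omitted Proofs from Section V

*Proof of Theorem I.2.* Reveal the labels, and add traces until $tC=(c+o(1))\log n$. Let $G'$ be an independent posterior sample. Any algorithm succeeds with probability at most $\Pr[G\cong G']^{1/2}$ and fails with probability at least $\frac12\Pr[G\not\cong G']$.

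Let $\xi_u\in\{0,1\}^t$ record which traces contain $u$. Given $\xi$, the vectors $(G_e,G'_e)$ are independent, and each is exchangeable. So, given the set of $\Delta$ pairs on which the graphs differ, the difference of their edge counts is a sum of $\Delta$ independent uniform signs. It therefore suffices to show that $\Delta\to\infty$ in probability if $c<2$, and that $\Pr[\Delta>0]\ge n^{2-c-o(1)}$ if $c\ge2$.

*One pair.* We use the tilting method of [14]. Let $P_\pm$ be the laws of the $t$ observations of a pair with sign $\pm1$, counting "not sampled" as an outcome. Then
$$\Pr[G_e\ne G'_e]=\sum\frac{P_+P_-}{P_++P_-},$$
which lies between $\frac12\sum\min(P_+,P_-)$ and $\sum\min(P_+,P_-)\le e^{-tC}$.

The function $\mu(s)=\log\sum P_+^sP_-^{1-s}$ is convex and takes values in $[-tC,0]$. Let $s$ minimize it on $[\delta,1-\delta]$, for a small constant $\delta$. Under the law proportional to $P_+^sP_-^{1-s}$, the variable $\mathcal L=\log(P_+/P_-)$ has mean $\mu'(s)$ and variance
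$$\mu''(s)\le te^Cp^2\,\mathbb E_Q\Big[(1+r)^s(1-r)^{1-s}\log^2\tfrac{1+r}{1-r}\Big]=O(tp^2\rho)=O(\log n).$$
By convexity, one of three cases holds: $\mu'(s)=0$; or $s=1-\delta$ and $-2tC\le\mu'(s)\le0$; or $s=\delta$ and $0\le\mu'(s)\le2tC$. In each case, Chebyshev's inequality gives
$$\sum\min(P_+,P_-)=e^{\mu(s)}\,\mathbb E\min\big(e^{(1-s)\mathcal L},e^{-s\mathcal L}\big)\ge e^{-(1+2\delta)tC-O(\sqrt{\log n})}.$$
Hence $\Pr[G_e\ne G'_e]=n^{-c+o(1)}$.

*Rarely sampled vertices.* The Chernoff bound gives $\Pr[G_{uv}\ne G'_{uv}\mid\xi]\le(1-h)^{\langle\xi_u,\xi_v\rangle}$. The average of this bound over $\xi_v$ is $D_u=(1-ph)^{|\xi_u|}$. We have $\mathbb ED_u^{1+\tau}=e^{t\Xi(\tau)}$, where
$$\Xi(\tau)=\log\big(1-p+p(1-ph)^{1+\tau}\big).$$
Here $\Xi(0)=-C$. Also $\Xi''=O(p^3h^2)=O(C)$ on $[0,1]$, because $1-ph\ge1-\sqrt{p^2h}=\Omega(1)$.

Moreover $\Xi'(0)\le-C/2$. To see this, tilt two independent $\mathrm{Ber}(p)$ bits $b,b'$ by the density $e^C(1-hbb')$. The relative entropy of the tilted law is at most $C$. That of each marginal is $\Xi'(0)+C$, and relative entropy with respect to a product measure is superadditive.

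Call $u$ *rare* if $D_u>n^{\delta-c/2}$. Then
$$\mathbb E[D_u\mathbf 1_{u\text{ rare}}]\le n^{\tau(c/2-\delta)}e^{t\Xi(\tau)}\le n^{-c-\tau\delta+O(\tau^2)+o(1)},$$
which is $n^{-c-\Omega(1)}$ for a small constant $\tau$.

*Second moment.* Let $\Delta'\le\Delta$ count the differing pairs with no rare endpoint. The above gives $\mathbb E\Delta'=n^{2-c+o(1)}$. Disjoint pairs are independent, so
$$\mathrm{Var}\,\Delta'\le(1+2n^{1+\delta-c/2})\,\mathbb E\Delta'.$$
If $c<2$, take $\delta<1-c/2$ and apply Chebyshev's inequality. If $c\ge2$, use $\Pr[\Delta'>0]\ge(\mathbb E\Delta')^2/\mathbb E\Delta'^2\ge n^{2-c-\delta-o(1)}$ and let $\delta\to0$. ∎

*Proof of Lemma V.1.* We combine a Fourier expansion, as in [15], with a truncated second moment, as in [5]. Shorter traces are restrictions of longer ones, so we may take $k$ maximal. Then $k\ge\log n$.

Norms refer to independent uniform signs ($X$ or $G$) and independent $Y_e\sim Q$. For $F\subseteq[k]$, let $\ell_F(X,Y)=\prod_{e\subseteq F}(1+X_er(Y_e))$. The density of a $k$-trace of $G$ is
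$$L=\mathbb E_\pi\ell_{[k]}(G[\pi],Y)=\sum_{E\subseteq\binom{[k]}2}\chi_E(G)\prod_{e\in E}r(Y_e),\qquad\chi_E(G)=\mathbb E_\pi\prod_{e\in E}G_{\pi(e)}.$$
Let $L^A$ collect the terms in which the pairs of $E$ cover exactly the slots $A$, and let $L^{>v}=\sum_{|A|>v}L^A$. The function $L-L^{>D}$ depends only on $T_D(G)$ and $Y$. So the density $\mathbb E[L\mid T_D(G),Y]$ is within $2\|L^{>D}\|_1$ of $L$ in $L^1$. It suffices to show that $\|L^{>D}\|_1\le n^{-a}$.

*Truncation.* This step uses only $kI\le(2-\varepsilon/2)\log n$. Let $\gamma=\varepsilon/8$ and $f=|F|$. Put $\tilde\ell_F=\ell_F$ if $f\le k/4$, and $\tilde\ell_F=\ell_F\mathbf 1[\ell_F\le n^{(1-\gamma)f}]$ otherwise. Since $\|\ell_F\|_2^2=(1+\rho)^{\binom f2}\le n^{2f^2/k}$ and $\mathbb E\ell_F=1$,
$$\|\tilde\ell_F\|_2^2\le\min\big(n^{2f^2/k},\,n^{(1-\gamma)f}\big).\tag{11}$$
Taylor expansion in $\tau\in[0,1]$ gives $\mathbb E(1+X_er)^{1+\tau}=1+\tau I+O(\tau^2\rho)$. Also $I\binom f2\le(1-2\gamma)f\log n$. So for $f>k/4$ and a small constant $\tau$,
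$$\|\ell_F-\tilde\ell_F\|_1\le n^{-\tau(1-\gamma)f}\,\mathbb E\ell_F^{1+\tau}=n^{-\Omega(k)}.\tag{12}$$

*Case 1: $k\le n^{\gamma/6}$.* Let $\Pi_A$ be the orthogonal projection onto the monomials in $X$ that cover exactly $A$. Then $L^A=\mathbb E_\pi(\Pi_A\ell_A)(G[\pi],Y)$. By inclusion–exclusion, $\Pi_A$ is a signed sum of $2^{|A|}$ conditional expectations. So by (12), replacing every $\ell_A$ by $\tilde\ell_A$ costs $4^kn^{-\Omega(k)}=n^{-\omega(1)}$ in $L^1$.

Let $v=|A|$. The terms for $\pi$ and $\pi'$ are orthogonal unless $\pi(A)=\pi'(A)$. By (11), the modified $L^A$ therefore has squared $2$-norm at most $n^{(1-\gamma)v}/\binom nv\le(kn^{-\gamma})^v$. Hence
$$\|L^{>D}\|_1\le n^{-\omega(1)}+\sum_{v>D}k^v(kn^{-\gamma})^{v/2}\le n^{-\omega(1)}+\sum_{v>D}n^{-\gamma v/4},$$
which suffices for large $D$.

*Case 2: $k>n^{\gamma/6}$.* Let $v_0=\lceil\log^3n\rceil$, so that $v_0^2\rho\le n^{-\gamma/7}$. The quantity $\mathbb E\chi_E^2$ is the reciprocal of the number of copies of $E$ in $K_n$. So each isomorphism type with $j$ edges contributes at most $\rho^j$ to $\|L\|_2^2$, and
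$$\|L^{>D}-L^{>v_0}\|_2^2\le\sum_{j>D/2}(v_0^2\rho)^j.$$
This is small enough for large $D$. It remains to prove that $\|L^{>v_0}\|_1=n^{-\omega(1)}$.

For this we view $W$ as a degraded form of a slightly better channel $W^*$. With probability $\vartheta=\varepsilon/4$, the channel $W^*$ shows two independent outputs of $W$ on the same input, and otherwise it shows one. Choosing one of the shown symbols uniformly recovers $W$. We mark the quantities for $W^*$ with a star. Since $I^*\le(1+\vartheta)I$, both (11) and (12) hold for $W^*$.

Under a uniform input, let $\mathsf K\psi=\mathbb E[\psi(Y^*)\mid Y]$ for a single channel use. This operator preserves constants and means, and sends $W_x^*/Q^*$ to $W_x/Q$. If $g$ has mean zero and norm one under $Q$, the adjoint of $\mathsf K$ sends it to a function of squared norm
$$1-\vartheta+\vartheta\,\frac{1+(\mathbb E_Q\,gr)^2}2\le1-\frac\vartheta4,$$
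because $(\mathbb E_Q\,gr)^2\le\rho\le1/2$. So $\mathsf K$ has norm at most $(1-\vartheta/4)^{1/2}$ on functions of mean zero.

Let $\mathbf K$ apply $\mathsf K$ to every pair, so that $L=\mathbf KL^*$. It shrinks the Efron–Stein component indexed by a set $E$ of pairs by a factor of at least $(1-\vartheta/4)^{|E|/2}$. Let $\Pi$ project onto the components in $Y$ whose pairs cover more than $v_0$ slots. Then $L^{>v_0}=\Pi L$, and $\Pi$ has norm at most $3^k$ on $L^1$, by inclusion–exclusion.

Define $\tilde L^*$ like $L^*$, but with $\ell^*_{[k]}$ set to zero whenever some $\ell_F^*$ is truncated. By (12), $\|L^*-\tilde L^*\|_1\le2^kn^{-\Omega(k)}$. Therefore
$$\|L^{>v_0}\|_1\le6^kn^{-\Omega(k)}+(1-\vartheta/4)^{v_0/4}\,\|\tilde L^*\|_2.\tag{13}$$

Expand $\|\tilde L^*\|_2^2$ as an average over two independent injections, and let $F$ be the set of slots where they agree. Keep only the truncation of $\ell^*_F$. The factors from pairs inside $F$ are then independent of the others. By Lemma II.3 and $\rho^*k=O(\log n)$, the others contribute at most $\exp(\rho^*k+(\rho^*k)^2)=e^{O(\log^2n)}$.

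Finally, $\Pr[|F|=f]\le\binom kf/(n)_f\le(k/n)^f/f!$. So (11) gives
$$\|\tilde L^*\|_2^2\le e^{O(\log^2n)}\Big(\sum_{f\le k/\log n}\frac{e^{2f}}{f!}+\sum_{f>k/\log n}(e\,n^{-\gamma}\log n)^f\Big)=e^{O(\log^2n)}.$$
Since $v_0\ge\log^3n$, the right side of (13) is $n^{-\omega(1)}$. ∎
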